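# Metric Repair Revisited: The "True" Cost of Convex Fitting Objectives

Claude

*Autonomous unpublished manuscript*

**Abstract**

Metric nearness is the problem of replacing a table of dissimilarities that violates the triangle inequality by a closest table that satisfies it. Ailon and Liberty argued, in the case of clustering, that such a repair should be scored against the unknown ground truth. For real-valued distances this raises a question that binary data cannot pose. The repair minimizes one function of the residuals, while its user pays another function of the true errors. Which pairs of functions are compatible?

We answer this question for adversarial noise and an arbitrary true metric. A convex fitting objective controls the true error in every loss that grows at least as fast as the *derivative* of the objective, with absolute constants. For losses satisfying a doubling condition, this growth requirement is also necessary up to a constant factor. In particular, the $\ell_p$-nearest metric amplifies the $\ell_q$ error of the input by a factor independent of the number of points if and only if $q\ge p-1$.

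For least squares we obtain the exact constant. The Euclidean projection onto the metric cone at most doubles the distance to every metric, in every symmetric norm simultaneously. No repair procedure has a smaller constant. The proof dualizes a new analysis of random pivoting, which extends the factor 2 theorem of Ailon and Liberty from clusterings to all metrics and all convex losses.

## 1 Introduction

Measured dissimilarities often violate the triangle inequality, while many algorithms that use them require it. Brickell, Dhillon, Sra and Tropp [4] formulated the standard remedy as the *metric nearness* problem: given dissimilarities $h$, find a metric $x$ minimizing $\|x-h\|_p$. Later work developed faster solvers [10] and studied the NP-hard version that minimizes the number of changed entries [5, 6, 7, 8].

These formulations compare the output with the input. If $h$ is a corrupted copy of a true metric $\tau$, the quantity of interest is $x-\tau$. Ailon and Liberty [1] studied this "true" cost for Correlation Clustering [2], where $h$ is binary and $\tau$ is a $\{0,1\}$-valued pseudometric. They showed that random pivoting [3] makes, in expectation, at most twice as many errors as its input, whatever $\tau$ is. They also proposed carrying this viewpoint to other problems.

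With binary data all errors have the same size. With real data we must decide how to weigh a few large errors against many small ones, and the decision is made twice. The algorithm chooses an *objective* $\psi$ and minimizes $\sum_e\psi(|x_e-h_e|)$. The application has a *loss* $\varphi$ and pays $\sum_e\varphi(|x_e-\tau_e|)$. We ask when this payment is at most a constant times the loss of the raw data.

**An Example.** A network operator measures the latencies between all pairs of hosts and repairs them by least squares. Most measurements are slightly wrong, and some are wildly wrong. One customer cares about the average absolute error, and another about the largest error. Least squares gives neither an obvious guarantee. It may spread one gross error over many pairs, and small errors may add up along a path. We show that it at most doubles the error of either customer. Had the operator minimized cubes instead of squares, the average error could have grown by a factor of order $\sqrt n$.

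**Connection to Sparse Repair.** When objective and loss come from the same norm, the triangle inequality gives a factor of 2. When they differ, comparing norms loses a power of $n$. The closest earlier result that avoids this loss is due to Fan [8]. He proved that every $\ell_1$-nearest metric changes at most $6.174$ times the minimum possible number of entries. It therefore has at most $7.174$ times as many wrong entries as the input. This is the point $(p,q)=(1,0)$ of the region $q\ge p-1$, and his constant there is better than ours. His proof uses the entropy of a dual cycle packing, and ours is unrelated to it. We know of no earlier bound independent of $n$ for $1<p<\infty$ and $q\ne p$.

Our main result is that $\psi$ controls $\varphi$ whenever $\varphi/\psi'$ is nondecreasing. The derivative enters through first-order optimality. Moving $x$ in a feasible direction $z$ cannot improve the objective, which gives an inequality among the terms $\psi'(|x_e-h_e|)\,|z_e|$. The obvious direction $z=\tau-x$ only yields a bound for losses resembling $\psi$. We construct a feasible direction whose coordinates are *bounded by 4*, and which still makes progress on a constant fraction of the badly estimated pairs. Its effects on the other pairs cancel, triangle by triangle. This is a form of the favorable interaction between triangles that underlies the morphing process of [1].

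The pivot algorithm that we analyze for real distances is due to Cohen-Addad, Fan, Lee and de Mesmay [7], who proved a tight logarithmic ratio for the number of entries it changes. Simultaneous guarantees for many norms have been studied for the per-vertex disagreements in Correlation Clustering [11]. Etgar and Gilbert [9] recently tested metric repair against ground truth, largely on incomplete graphs, and found that it often harms downstream tasks. Our theorems bound the damage to the distances themselves when all pairs are measured. They do not improve the factor for clustering.

Section 2 states the results. Section 3 constructs the bounded direction and proves the main theorem. Section 4 analyzes pivoting and deduces the theorem on least squares. Section 5 comments on computation, Section 6 proves the lower bounds, and Section 7 discusses related questions.

## 2 Definitions and Statement of Results

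Let $V$ be a set of $n\ge3$ points and let $E=\binom V2$. A *triangle* $t$ is a triple of points with one side designated *long* and the other two *short*. Put $o_t(e)=1$ for the long side and $o_t(e)=-1$ for the short sides. The *gap* of $a\in\mathbb R^E$ on $t$ is

$$g_t(a)=\sum_{e\in t}o_t(e)\,a_e .$$

The triangle is *violated* if its gap is positive, *satisfied* otherwise, and *tight* if its gap is zero. Let $\Delta$ be the cone of nonnegative vectors that satisfy every triangle. We call its members metrics, allowing zero distances. The input is any $h\in[0,\infty)^E$, and the ground truth is any $\tau\in\Delta$. We write $a_+=\max\{a,0\}$.

**Definition 2.1.** *An* objective *is a convex function $\psi:[0,\infty)\to[0,\infty)$ with $\psi(0)=0$ that has a positive derivative on $(0,\infty)$. A* $\psi$-fit *of $h$ is any minimizer of $\sum_e\psi(|x_e-h_e|)$ over $x\in\Delta$. For $\psi(a)=a^p$ we call it an $\ell_p$-fit. A* loss *is a nondecreasing function $\varphi:[0,\infty)\to[0,\infty)$ with $\varphi(0)=0$.*

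A loss need not be convex or continuous. Our main theorem follows.

**Theorem 2.1.** *Let $x$ be a $\psi$-fit of $h$. For every $\tau\in\Delta$ and every $\theta\ge0$,*

$$\sum_{e:\,|x_e-\tau_e|>2\theta}\psi'\!\left(\frac{|x_e-\tau_e|}2\right)\ \le\ 12\sum_{e:\,|h_e-\tau_e|>\theta}\psi'(|h_e-\tau_e|).\tag{1}$$

*Consequently, for every loss $\varphi$ such that $\varphi/\psi'$ is nondecreasing on $(0,\infty)$,*

$$\sum_e\varphi\!\left(\frac{|x_e-\tau_e|}2\right)\ \le\ 12\sum_e\varphi(|h_e-\tau_e|).\tag{2}$$

The growth condition is the right one.

**Theorem 2.2.** *Let $\psi$ be an objective, and let $\varphi$ be a loss with $\varphi(2a)\le D\varphi(a)$ for some $D$ and all $a$. The following are equivalent.*

1. *There is a constant $C$ such that $\sum_e\varphi(|x_e-\tau_e|)\le C\sum_e\varphi(|h_e-\tau_e|)$ for all $n$, $h$, $\tau$ and all $\psi$-fits $x$ of $h$.*
2. *There is a constant $C'$ such that $\varphi(a)/\psi'(a)\le C'\varphi(c)/\psi'(c)$ whenever $0<a\le c$.*

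**Corollary 2.3.** *Let $1\le p<\infty$ and $0<q\le\infty$. If $q\ge p-1$, then every $\ell_p$-fit $x$ satisfies*

$$\|x-\tau\|_q\le2\cdot12^{1/q}\,\|h-\tau\|_q\qquad\text{for all }\tau\in\Delta .$$

*If $q<p-1$, then for every $n$ there is an instance on which the ratio $\|x-\tau\|_q/\|h-\tau\|_q$ is at least $\frac13(n-2)^{1/q-1/(p-1)}$.*

For least squares and convex losses the factor 12 can be removed. A norm is *symmetric* if it is invariant under permutations and sign changes of the coordinates.

**Theorem 2.4.** *Let $x$ be the $\ell_2$-fit of $h$. For every $\tau\in\Delta$, every convex loss $\varphi$ and every symmetric norm,*

$$\sum_e\varphi\!\left(\frac{|x_e-\tau_e|}2\right)\le\sum_e\varphi(|h_e-\tau_e|)\qquad\text{and}\qquad\|x-\tau\|\le2\|h-\tau\| .$$

The proof rests on the next theorem, which concerns the algorithm Pivot described in Section 4. For binary $h$ and $\tau$ and $\varphi(a)=a$, it reduces to Theorem 2.3 of [1].

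**Theorem 2.5.** *The output $X$ of Pivot on $h$ is a metric. For every $\tau\in\Delta$ and every convex loss $\varphi$,*

$$\mathbb E\sum_e\varphi\!\left(\frac{|X_e-\tau_e|}2\right)\le\sum_e\varphi(|h_e-\tau_e|).$$

The 2 in Theorems 2.1, 2.4 and 2.5 cannot be lowered by any method.

**Theorem 2.6.** *For every $n$ there is an input $h$ with the following property. For every random metric $X$, some $\tau\in\Delta$ has $\|h-\tau\|_\infty=1$ and $\mathbb E\|X-\tau\|_\infty\ge2-4/n$.*

We use two standard facts. On a finite set of arguments, a convex loss agrees with a nonnegative combination of the functions $a\mapsto(a-\theta)_+$, $\theta\ge0$. Also, if nonnegative vectors $a,b$ satisfy $\sum_i(a_i-\theta)_+\le\sum_i(b_i-\theta)_+$ for all $\theta\ge0$, then $\|a\|\le\|b\|$ in every symmetric norm (weak majorization, see [12]).

## 3 Morphing x Toward the Truth: A Bounded Direction

This section proves Theorem 2.1. Fix $x,\tau\in\Delta$ and $\theta\ge0$. The cone of feasible directions at $x$ is

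$$T(x)=\{z:\ x+\varepsilon z\in\Delta\text{ for some }\varepsilon>0\}.$$

It is closed because $\Delta$ is polyhedral. Put

$$r_e=|\tau_e-x_e|,\qquad \kappa_e=\begin{cases}+1&\text{if }\tau_e\ge x_e,\\-1&\text{if }\tau_e<x_e,\end{cases}\qquad B=\{e:r_e>2\theta\}.$$

Thus $\kappa_e$ points toward the truth, and $B$ is the set of badly estimated pairs. Let $f:[0,\infty)\to\mathbb R$ be any nondecreasing function such that

$$f(a)>0\ \text{ if }a>2\theta,\qquad\qquad f(a)+f(b)\ge0\ \text{ if }a+b>2\theta.\tag{3}$$

Write $f_e=f(r_e)$. We think of $f_e$ as the reward for moving $e$ one unit toward the truth. Outside $B$ it may be negative. The central lemma is the following.

**Lemma 3.1.** *There is $z\in T(x)$ such that $0\le\kappa_ez_e\le4$ for all $e$, and*

$$\sum_{e\in E}f_e|z_e|\ \ge\ \frac23\sum_{e\in B}f_e .$$

Some bad pairs obstruct one another, so we first assign them compatible targets. We then meet these targets by local moves.

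### 3.1 Conflicts

Let $t$ be tight for $x$. Call a side $e$ of $t$ *pushing* if $o_t(e)\kappa_e=1$, and *relieving* otherwise. Moving a pushing side toward the truth increases the gap. Since $g_t(\tau-x)\le0$,

$$\sum_{e\text{ pushing}}r_e\ \le\sum_{e\text{ relieving}}r_e.\tag{4}$$

A pushing short side has $\kappa_e=-1$, hence $r_e>0$. So (4) shows that the three sides cannot all be pushing.

A tight triangle with two pushing sides is a *conflict*. We write $[u\,w\,v]$, or equivalently $[v\,w\,u]$, for a conflict whose pushing sides are $uw$ and $wv$. Its relieving side $uv$ need not be its long side.

Each triple carries at most one conflict. Indeed, suppose two triangles on the same triple are tight, with long sides $e_1$ and $e_2$. The third side $e_3$ then has $x_{e_3}=0$, so $\kappa_{e_3}=1$ and $e_3$ is relieving in both. The side $e_1$ is long in one triangle and short in the other, so it is relieving in one of them. That triangle is not a conflict.

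**Lemma 3.2.** *If $[u\,w\,v]$ and $[u\,v\,p]$, then $[u\,w\,p]$ and $[w\,v\,p]$.*

*Proof.* By the uniqueness just shown, $p\ne w$. The pair $uv$ is relieving in one conflict and pushing in the other, so it is long in one and short in the other. Adding the two tightness equations cancels $x_{uv}$. It shows that one side of the quadrilateral $u,w,v,p$ equals the sum of the other three.

By the triangle inequality, the other diagonal $wp$ therefore cuts the quadrilateral into two tight triangles. Each side of the quadrilateral keeps its role as long or short, and hence as pushing or relieving. The diagonal $wp$ is long in one new triangle and short in the other.

On $\{w,v,p\}$ the sides $wv$ and $vp$ are pushing, so $wp$ is relieving. Hence $wp$ is pushing on $\{u,w,p\}$, where $uw$ is pushing and $up$ is relieving. □

### 3.2 Choosing Targets

**Lemma 3.3.** *There is $s:E\to\{0,1,2\}$, vanishing outside $B$, such that*

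$$s_{uv}\ge s_{uw}+s_{wv}\qquad\text{for every conflict }[u\,w\,v],\tag{5}$$

*and $\sum_{e\in B}f_es_e\ge\frac23\sum_{e\in B}f_e$.*

*Proof.* We use a pivoting argument in the spirit of [3]. Start with $s=\mathbf 1_B$. Call a conflict *settled* if it satisfies (5), and *fresh* if $s=1$ on all three of its sides. By (4), if a pushing side of a conflict lies in $B$, then so does its relieving side. So initially every conflict is settled or fresh.

A step at a point $p$ acts simultaneously on all fresh conflicts containing $p$. In each, the side opposite $p$ is raised to 2 if it is relieving, and lowered to 0 if it is pushing. Pairs containing $p$ do not change. Afterwards all conflicts containing $p$ are settled.

We claim that every other conflict $[u\,w\,v]$ is still settled or fresh. Let $s'$ denote the new values.

- Suppose $uv$ was lowered. By symmetry we may assume that $[u\,v\,p]$ was fresh. Lemma 3.2 gives the conflicts $[u\,w\,p]$ and $[w\,v\,p]$, both now settled. Hence $s'_{uw}+s'_{wv}+s_{vp}\le s'_{uw}+s_{wp}\le s_{up}$. Since $s_{vp}=s_{up}=1$, we get $s'_{uw}=s'_{wv}=0$.
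- Suppose a pushing side, say $uw$, was raised. Then $[u\,p\,w]$ was fresh. Lemma 3.2 gives $[u\,p\,v]$ and $[p\,w\,v]$, both now settled. Hence $s'_{uv}\ge s_{up}+s_{pv}\ge s_{up}+s_{pw}+s'_{wv}=s'_{uw}+s'_{wv}$.
- Otherwise, every change to the three sides favors (5). A settled conflict stays settled, and a fresh one is either untouched or becomes settled.

This proves the claim. It remains to choose the points $p$. Let $L_p$ and $R_p$ be the total $f$-weights of the pairs that a step at $p$ would lower and raise. Summing over the points that lie in some fresh conflict,

$$\sum_p(L_p-2R_p)=\sum_{\text{fresh }[u\,w\,v]}(f_{uw}+f_{wv}-2f_{uv})\le0,$$

by (4) and the monotonicity of $f$. So while a fresh conflict exists, we can take a nontrivial step with $L_p\le2R_p$. Only pairs of value 1 ever change, so the process ends, and then (5) holds.

Let $F_i$ be the weight of the pairs of $B$ with final value $i$. We have $F_0\le2F_2$, and therefore $F_1+2F_2\ge\frac23(F_0+F_1+F_2)$. □

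### 3.3 Reaching the Targets

The local move changes one pair. In every tight triangle that this change would violate, it moves *both* other sides so as to reduce the gap. These are the directions of the forces in [1]. The next lemma says that no further triangle is violated. Its proof is a case analysis, given in the appendix.

**Lemma 3.4.** *Let $m\in\Delta$ have positive coordinates, and let $e\in E$ and $\kappa\in\{\pm1\}$. Let $\mathcal S$ be the set of triangles $t\ni e$ that are tight for $m$ and have $o_t(e)=\kappa$. Define $y_e=\kappa$, define $y_{e'}=-o_t(e')$ for each other side $e'$ of each $t\in\mathcal S$, and let $y$ vanish elsewhere. Then $y\in T(m)$.*

Since $m$ is positive, each triple carries at most one tight triangle. So two triangles of $\mathcal S$ share only the side $e$, and $y$ is well defined.

*Proof of Lemma 3.1.* Take $s$ from Lemma 3.3 and fix $\eta\in(0,1)$. Let $Z$ be the set of $z\in T(x)$ such that

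$$0\le\kappa_ez_e\le2+s_e\ \text{ for all }e,\qquad\qquad z_e\ge\eta\ \text{ whenever }x_e=0 .$$

The last condition only serves to remove zero distances. The set $Z$ is compact. It contains $z^\eta=\eta\,\mathbf 1_{\{e:x_e=0\}}$, because the coordinatewise maximum of a metric and a positive constant is a metric. Let $z$ maximize, over $Z$, the continuous function

$$\Phi(z)=\sum_{e\in E}f_e|z_e|+(1-\eta)\sum_{e\in B}f_e\,(s_e-|z_e|)_+ .$$

Call $e$ *lagging* if $|z_e|<s_e$. We claim that no pair is lagging.

Suppose otherwise. For small $\varepsilon>0$, the metric $m=x+\varepsilon z$ has positive coordinates, and every triangle tight for $m$ has $g_t(x)=g_t(z)=0$. If some lagging pair has $\kappa=+1$, let $e$ be such a pair with $m_e$ smallest. Otherwise let $e$ be a lagging pair with $m_e$ largest. Take $\mathcal S$ and $y$ from Lemma 3.4, applied to $m$, $e$ and $\kappa_e$. Note that $e$ is pushing in every $t\in\mathcal S$.

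No relieving side of a triangle in $\mathcal S$ is lagging. If $\kappa_e=+1$, such a side is short, has $\kappa=+1$, and is shorter than $e$ in $m$. If $\kappa_e=-1$, it is either short with $\kappa=+1$, or long with $\kappa=-1$ and longer than $e$ in $m$. In each case the choice of $e$ prevents it from lagging.

Consider $z+\lambda y$ for small $\lambda>0$. It belongs to $T(x)$, since $m+\varepsilon\lambda y\in\Delta$. The vector $y$ has negative coordinates only when $\kappa_e=-1$, and then only on pairs $e'$ with $x_{e'}\ge x_e>0$. So the lower bounds $\eta$ are preserved. The value $|z_e|$ grows by $\lambda$ and stays below $s_e$, which increases $\Phi$ by $\eta f_e\lambda>0$.

In each $t\in\mathcal S$, the move increases $\kappa_{e'}z_{e'}$ by $\lambda$ on relieving sides $e'$, and decreases it by $\lambda$ on a pushing side $e'\ne e$. Let $e_2,e_3$ be the sides of $t$ other than $e$. There are two cases.

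1. *Both are relieving.* From $g_t(z)=0$ we get $|z_{e_2}|+|z_{e_3}|=|z_e|<2$, so both have room to grow. Neither is lagging, so together they change $\Phi$ by $(f_{e_2}+f_{e_3})\lambda$. By (4), $r_{e_2}+r_{e_3}\ge r_e>2\theta$. By (3), the change is nonnegative.

2. *$e_2$ is pushing and $e_3$ is relieving.* Then $t$ is a conflict, so $s_{e_3}\ge s_e+s_{e_2}$. Also $|z_{e_3}|=|z_e|+|z_{e_2}|$. Hence
$$|z_{e_3}|<s_e+(2+s_{e_2})\le2+s_{e_3},$$
and $e_3$ has room to grow. Since $e_3$ is not lagging,
$$|z_{e_2}|>s_{e_3}-s_e\ge s_{e_2},$$
so $e_2$ can shrink without changing sign or starting to lag. The change in $\Phi$ is $(f_{e_3}-f_{e_2})\lambda$. It is nonnegative because $r_{e_3}\ge r_{e_2}$.

Thus $z+\lambda y\in Z$ and $\Phi(z+\lambda y)>\Phi(z)$, a contradiction.

With no lagging pairs, $\sum_ef_e|z_e|=\Phi(z)\ge\Phi(z^\eta)$. As $\eta\to0$, the right side tends to $\sum_{B}f_es_e\ge\frac23\sum_Bf_e$. Any limit point of the maximizers has the required properties. □

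### 3.4 Proof of Theorem 2.1

Now let $x$ be a $\psi$-fit of $h$. Define

$$\sigma(a)=\begin{cases}\psi'(a)&a>0,\\-\psi'(0^+)&a=0,\\-\psi'(-a)&a<0.\end{cases}$$

This function is nondecreasing, and $\sigma(a)+\sigma(b)\ge0$ whenever $a+b>0$. Let

$$f(a)=\sigma\big(\min\{a-\theta,\ a/2\}\big).$$

The argument of $\sigma$ equals $a-\theta\ge-\theta$ when $a\le2\theta$, and exceeds $\theta$ when $a>2\theta$. It follows that $f$ satisfies (3). Take $z$ from Lemma 3.1.

Put $d_e=\kappa_e(h_e-x_e)$ and $b_e=|h_e-\tau_e|$, so that $d_e\ge r_e-b_e$. The objective at $x+\varepsilon z$ is $\sum_e\psi\big(\big|d_e-\varepsilon|z_e|\big|\big)$. Its right derivative at $\varepsilon=0$ is nonnegative, which says that

$$\sum_e\sigma(d_e)|z_e|\le0 .$$

If $b_e\le\max\{\theta,r_e/2\}$, then $\sigma(d_e)\ge f_e$. Otherwise $b_e>\theta$, $f_e\le\psi'(b_e)$ and $\sigma(d_e)\ge-\psi'(b_e)$. Therefore

$$\frac23\sum_{e\in B}\psi'(r_e/2)\ \le\ \sum_e\big(f_e-\sigma(d_e)\big)|z_e|\ \le\ 4\cdot2\sum_{e:\,b_e>\theta}\psi'(b_e),$$

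which is (1).

To deduce (2), let $a_1<\dots<a_k$ be the positive values among the numbers $r_e/2$ and $b_e$. Put $\gamma_i=\varphi(a_i)/\psi'(a_i)$ and $a_0=\gamma_0=0$. Multiply (1) for $\theta=a_{i-1}$ by $\gamma_i-\gamma_{i-1}\ge0$, and sum over $i$. □

The upper bound in Corollary 2.3 follows from (2) with $\varphi(a)=a^q$. For $q=\infty$, use (1) with $\theta=\|h-\tau\|_\infty$.

## 4 Pivoting on Real Distances

We now prove Theorems 2.5 and 2.4. The algorithm Pivot of [7] maintains a vector $a$, initially $h$. All points start out *free*. In each step it picks a free point $p$ uniformly at random and marks it as no longer free. For every pair $uv$ not containing $p$, it then replaces $a_{uv}$ by the nearest number in the interval

$$\big[\,|a_{up}-a_{vp}|,\ a_{up}+a_{vp}\,\big].$$

It outputs $a$ when no free point remains. Equivalently, each violated triangle containing $p$ is made tight by changing the side opposite $p$. A triple carries at most one violated triangle, so these instructions never clash. On binary inputs, Pivot is the algorithm QuickCluster of [1, 3].

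Call a change *harmful* to a triangle if it raises the long side or lowers a short side. The next lemma slightly strengthens Lemma 2.2 of [7], and is a discrete counterpart of Lemma A.1 of [1].

**Lemma 4.1.** *A triangle that is violated at some time has been violated from the start, has three free points, and has undergone no harmful change.*

*Proof.* Consider a step at $p$ that turns $a$ into $a'$. All triangles containing $p$ are satisfied by $a'$. Take any other triangle, with long side $uv$ and third point $w$. If $uv$ was raised, then

$$a'_{uv}=|a_{up}-a_{vp}|\le|a_{up}-a_{wp}|+|a_{wp}-a_{vp}|\le a'_{uw}+a'_{wv}.$$

If a short side, say $uw$, was lowered, then

$$a'_{uw}+a'_{wv}\ge(a_{up}+a_{wp})+(a_{vp}-a_{wp})\ge a'_{uv}.$$

So a triangle is satisfied after any step that harms it. A step that does not harm it cannot increase its gap. Hence a satisfied triangle stays satisfied, and the lemma follows. □

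In particular the output is a metric. Moreover, no pair is ever both raised and lowered, since the earlier change would be harmful to the triangle causing the later one.

### 4.1 The Expected Loss of Pivot

Fix $\tau\in\Delta$ and $\theta\ge0$. The output $X$ takes finitely many values, so for Theorem 2.5 it suffices to prove

$$\mathbb E\sum_e(|X_e-\tau_e|-2\theta)_+\ \le\ 2\sum_e(|h_e-\tau_e|-\theta)_+ .\tag{6}$$

Define $P(\beta)=2(\beta-\theta)_++(-\beta-2\theta)_+$, and note that

$$(|\beta|-2\theta)_+\le P(\beta)\le2(|\beta|-\theta)_+ .\tag{7}$$

**Lemma 4.2.** *If $0\le g\le\beta_1+\beta_2+\beta_3$, then $\sum_{i=1}^3P(\beta_i-g)\le\sum_{i=1}^3P(\beta_i)$.*

*Proof.* If $\beta_i-g\ge\theta$ for some $i$, then the $i$-th term drops by $2g$. Each other term grows by at most $g$, because all slopes of $P$ are at least $-1$. Otherwise, for $\{i,j,k\}=\{1,2,3\}$,

$$P(\beta_i-g)=(g-\beta_i-2\theta)_+\le(\beta_j-\theta)_++(\beta_k-\theta)_+ .$$

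Summing over $i$ gives at most $2\sum_i(\beta_i-\theta)_+\le\sum_iP(\beta_i)$. □

Give each pair the potential

$$\Pi_e=\begin{cases}2(|a_e-\tau_e|-\theta)_+&\text{if $e$ has not changed so far},\\P(a_e-\tau_e)&\text{if $e$ has been lowered},\\P(\tau_e-a_e)&\text{if $e$ has been raised}.\end{cases}$$

The total potential starts at the right side of (6). By (7), it ends at no less than $\sum_e(|X_e-\tau_e|-2\theta)_+$. We show that it does not increase in expectation.

Condition on the history, and suppose that $k$ points are free. Let $t$ be violated with gap $g$, and put $\beta_e=o_t(e)(a_e-\tau_e)$ for its sides. Then $\sum_{e\in t}\beta_e=g-g_t(\tau)\ge g$. By Lemma 4.1, no side of $t$ has moved in the harmful direction. Together with (7), this gives $\Pi_e\ge P(\beta_e)$.

Each point of $t$ is the next pivot with probability $1/k$. If it is chosen, the potential of the opposite side $e$ becomes $P(\beta_e-g)$. So $t$ contributes at most

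$$\frac1k\sum_{e\in t}\big(P(\beta_e-g)-P(\beta_e)\big)\le0$$

to the expected change, by Lemma 4.2. Every change of a pair is caused by exactly one violated triangle. This proves (6) and Theorem 2.5. □

The same symmetry among the three points of a triangle shows that, for any fixed $\rho\in\mathbb R^E$, one step satisfies

$$\mathbb E\big[\langle\rho,a'-a\rangle\ \big|\ \text{history}\big]=-\frac1k\sum_{t\text{ violated}}g_t(a)\,g_t(\rho).\tag{8}$$

### 4.2 From Pivoting to Least Squares

Let $x$ be the $\ell_2$-fit of $h$. Fix $\tau\in\Delta$ and $\theta\ge0$, put $\rho=\tau-x$, and define $\kappa$ and $B$ as in Section 3. Let $\xi_e=\kappa_e$ on $B$ and $\xi_e=0$ elsewhere.

We run Pivot on the auxiliary input $x+\varepsilon\xi$, with $x$ in the role of the ground truth. Choose $\varepsilon>0$ so small that this input is nonnegative and violates only triangles that are tight for $x$. Nonnegativity can be arranged because $\kappa_e=1$ whenever $x_e=0$. Let $X$ be the output, and put

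$$z=\frac{\mathbb EX-x}{\varepsilon}.$$

Applying (6) to this run, with thresholds $0$ and $\varepsilon$, gives

$$\|z\|_1\le2|B|,\qquad\|z\|_\infty\le2 .$$

By Lemma 4.1, every triangle violated during the run is tight for $x$, and so has $g_t(\rho)\le0$. Summing (8) over the steps gives $\langle\rho,z\rangle\ge\langle\rho,\xi\rangle$. Finally, $\mathbb EX\in\Delta$ and $x$ is the Euclidean projection of $h$ onto $\Delta$, so $\langle h-x,z\rangle\le0$. Combining these facts,

$$\sum_{e\in B}|\rho_e|=\langle\rho,\xi\rangle\le\langle\rho,z\rangle\le\langle\tau-h,z\rangle\le\theta\|z\|_1+\|z\|_\infty\sum_e(|h_e-\tau_e|-\theta)_+ .$$

Subtracting $2\theta|B|$ from both sides yields

$$\sum_e(|x_e-\tau_e|-2\theta)_+\le2\sum_e(|h_e-\tau_e|-\theta)_+ .$$

This holds for every $\theta\ge0$. Theorem 2.4 now follows from the two facts at the end of Section 2. □

## 5 Running Time

None of the procedures needs to know $\tau$, $\theta$ or $\varphi$, and the construction of Section 3 is used only in the analysis. The $\ell_2$-fit is the solution of a convex quadratic program with $O(n^2)$ variables and $O(n^3)$ constraints. For rational input it can be computed exactly in polynomial time [13].

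Pivot uses $O(n^3)$ additions and comparisons. It preserves integrality and never exceeds the largest input value. Theorem 2.5 therefore also applies when the output must take values in $\{0,1,\dots,K\}$. The case $K=1$ is Correlation Clustering.

## 6 The Growth Condition and the Factor 2 Are Necessary

**One outlier.** We prove Theorem 2.2 and the lower bound in Corollary 2.3. Suppose that $0<a\le c'$ and $\psi'(c')=k\psi'(a)$ for a positive integer $k$. Let $V=\{u,v,w_1,\dots,w_k\}$. Let $\tau_{uv}=2$, and let $\tau=1$ on all other pairs. The input agrees with $\tau$ except that $h_{uv}=2+2a+c'$. Define a metric $x$ by

$$x_{uw_i}=x_{w_iv}=1+a,\qquad x_{uv}=2+2a,\qquad x_{w_iw_j}=1 .$$

We claim that $x$ is a $\psi$-fit. Let $t_i$ be the triangle on $\{u,v,w_i\}$ with long side $uv$. It is tight for $x$. By convexity, the objective of any $m\in\Delta$ exceeds that of $x$ by at least

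$$\psi'(a)\sum_i\big[(m-x)_{uw_i}+(m-x)_{w_iv}\big]-\psi'(c')(m-x)_{uv}=-\psi'(a)\sum_ig_{t_i}(m)\ge0 .$$

Thus one input error of size $2a+c'\le3c'$ produces $2k$ output errors of size $a$.

For $\psi(a)=a^p$ with $p>1$ the fit is unique. Taking $a=1$, $k=n-2$ and $c'=k^{1/(p-1)}$ completes the proof of Corollary 2.3.

Now assume statement 1 of Theorem 2.2, and let $0<a\le c$. Put $k=\lfloor\psi'(c)/\psi'(a)\rfloor\ge1$. The derivative of a differentiable convex function is continuous, so some $c'\in[a,c]$ has $\psi'(c')=k\psi'(a)$. The example gives

$$\frac{\psi'(c)}{\psi'(a)}\,\varphi(a)\le2k\varphi(a)\le C\varphi(3c)\le CD^2\varphi(c),$$

which is statement 2.

Conversely, assume statement 2. Define $\tilde\varphi(0)=0$ and $\tilde\varphi(c)=\psi'(c)\sup_{0<a\le c}\varphi(a)/\psi'(a)$. Then $\varphi\le\tilde\varphi\le C'\varphi$, and $\tilde\varphi/\psi'$ is nondecreasing. Theorem 2.1, applied to $\tilde\varphi$, gives statement 1 with $C=12DC'$. □

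**Uniformly small noise.** We prove Theorem 2.6. Let $V=\{0,\dots,L\}$ with $L=n-1$, and let $h_{il}=2|i-l|-1$. For $1\le j\le L$, let $\tau^j$ be the metric obtained by placing the points in order on a line, with spacing 2, except that $j-1$ and $j$ coincide. Every entry of $h$ differs from $\tau^j$ by exactly 1.

Suppose that $\mathbb E\|X-\tau^j\|_\infty\le C$ for all $j$. Then $\mathbb EX_{j-1,j}\le C$ for each $j$, while $\mathbb EX_{0,L}\ge2L-2-C$. The triangle inequality gives $2L-2-C\le LC$, that is, $C\ge2-4/n$. □

On this input, with $\theta=1$, the right side of (1) vanishes for every $\tau^j$. So the threshold $2\theta$ in (1) cannot be replaced by a smaller constant multiple of $\theta$, whatever constant replaces 12.

## 7 Discussion

### 7.1 Connection to Projections

Ailon and Liberty [1] compared their guarantee with the Pythagorean property of Bregman projections. Projecting onto a convex set does not increase the divergence from any member of the set. That property is tied to the divergence used for projecting. In other norms, the Euclidean projection onto a general convex set, or even onto a line, can amplify errors by a power of the dimension. Theorem 2.4 shows that for the metric cone a relaxed Pythagorean inequality survives in every symmetric norm.

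The exponent $p-1$ has a counterpart in analysis. Iwaniec [14] proved that the $L^p$ projection onto gradient fields is bounded in $L^q$ for finite $q\ge p$. Estimates of this kind were conjectured to persist for $q>\max\{1,p-1\}$ (see [15]). Corollary 2.3 is the analogous statement for the metric cone, with the endpoint included. It has no bearing on that conjecture.

### 7.2 Open Questions

- The constant 12 is probably not optimal. Does every $\ell_p$-fit have true cost at most 2 in $\ell_q$ for all $q\ge\max\{1,p-1\}$? This holds when $q=p$, when $q=\infty$, and when $p=2$.
- Our bounds compare the repair of $h$ with a true metric. Is there a map onto $\Delta$ that fixes $\Delta$ and is Lipschitz in $\ell_1$ between *arbitrary* inputs, with a constant independent of $n$?
- The proofs use both diagonals of a quadrilateral, and so require all pairs to be measured. For which incomplete measurement graphs does a version of Theorem 2.1 hold?

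## References

[1] N. Ailon and E. Liberty. Correlation clustering revisited: The "true" cost of error minimization problems. In *ICALP*, 2009.

[2] N. Bansal, A. Blum, and S. Chawla. Correlation clustering. *Machine Learning*, 56(1–3):89–113, 2004.

[3] N. Ailon, M. Charikar, and A. Newman. Aggregating inconsistent information: Ranking and clustering. *Journal of the ACM*, 55(5):23:1–23:27, 2008.

[4] J. Brickell, I. S. Dhillon, S. Sra, and J. A. Tropp. The metric nearness problem. *SIAM Journal on Matrix Analysis and Applications*, 30(1):375–396, 2008.

[5] A. C. Gilbert and L. Jain. If it ain't broke, don't fix it: Sparse metric repair. arXiv:1710.10655, 2017.

[6] C. Fan, B. Raichel, and G. Van Buskirk. Metric violation distance: Hardness and approximation. In *SODA*, 2018.

[7] V. Cohen-Addad, C. Fan, E. Lee, and A. de Mesmay. Fitting metrics and ultrametrics with minimum disagreements. In *FOCS*, 2022. arXiv:2208.13920.

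[8] C. Fan. Metric repair and testing via metric nearness. arXiv:2612.20704, 2026.

[9] A. Etgar and A. Gilbert. Metric repair is two problems: Which edges, and what weights. arXiv:2608.07715, 2026.

[10] P. Tang, B. Jiang, and C. Wang. An efficient algorithm for the $\ell_p$ norm based metric nearness problem. arXiv:2211.01245, 2022.

[11] S. Davies, B. Moseley, and H. Newman. Simultaneously approximating all $\ell_p$-norms in correlation clustering. arXiv:2308.01534, 2023.

[12] A. W. Marshall, I. Olkin, and B. C. Arnold. *Inequalities: Theory of Majorization and Its Applications*. Second edition, Springer, 2011.

[13] M. K. Kozlov, S. P. Tarasov, and L. G. Khachiyan. The polynomial solvability of convex quadratic programming. *USSR Computational Mathematics and Mathematical Physics*, 20(5):223–228, 1980.

[14] T. Iwaniec. Projections onto gradient fields and $L^p$-estimates for degenerated elliptic operators. *Studia Mathematica*, 75:293–312, 1983.

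[15] T. Iwaniec and C. Sbordone. Weak minima of variational integrals. *Journal für die reine und angewandte Mathematik*, 454:143–161, 1994.

## A Proof of Lemma 3.4

Since $m$ is positive, it suffices to show that $g_t(y)\le0$ for every triangle $t$ that is tight for $m$. For distinct points, write $a\text{–}b\text{–}c$ if $m_{ac}=m_{ab}+m_{bc}$. Positivity and the triangle inequality give the rule

$$a\text{–}b\text{–}c\ \text{ and }\ a\text{–}c\text{–}d\quad\Longrightarrow\quad a\text{–}b\text{–}d\ \text{ and }\ b\text{–}c\text{–}d.\tag{9}$$

Let $e=uv$.

1. **$\kappa=+1$.** Here $y=1$ on $uv$, and on $uw$ and $wv$ for all $w$ with $u\text{–}w\text{–}v$. Elsewhere $y=0$. We must check that a tight triangle whose long side is raised also has a raised short side. This is clear if the long side is $uv$. Otherwise, by symmetry, the long side is $uw$ with $u\text{–}w\text{–}v$, and the triangle is $u\text{–}w'\text{–}w$. By (9), $u\text{–}w'\text{–}v$, so $y_{uw'}=1$.

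2. **$\kappa=-1$.** Here $y_{uv}=-1$. If $u\text{–}v\text{–}w$, then $y_{uw}=-1$ and $y_{vw}=1$. If $v\text{–}u\text{–}w$, then $y_{vw}=-1$ and $y_{uw}=1$. Elsewhere $y=0$.

   A tight triangle containing both $u$ and $v$ has $g_t(y)=-1$, and one containing neither has $g_t(y)=0$. By symmetry, it remains to consider a tight triangle on $\{u,w,w'\}$ with $v\notin\{w,w'\}$. Then $y_{ww'}=0$, and there are two subcases.

   - *$w\text{–}u\text{–}w'$.* Here $g_t(y)=-y_{uw}-y_{uw'}$. This can be positive only if one of the two coordinates, say $y_{uw'}$, equals $-1$. Then $w'\text{–}v\text{–}u$ and $w'\text{–}u\text{–}w$, so (9) gives $v\text{–}u\text{–}w$. Hence $y_{uw}=1$ and $g_t(y)=0$.
   - *$u\text{–}w\text{–}w'$.* Here $g_t(y)=y_{uw'}-y_{uw}$. If $y_{uw}=-1$, then $u\text{–}v\text{–}w$, so (9) gives $u\text{–}v\text{–}w'$ and $y_{uw'}=-1$. If $y_{uw'}=1$, then $w'\text{–}w\text{–}u$ and $w'\text{–}u\text{–}v$, so (9) gives $w\text{–}u\text{–}v$ and $y_{uw}=1$. In all other cases $y_{uw'}\le0\le y_{uw}$. □
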